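# THE POLYAK-ŁOJASIEWICZ INEQUALITY IS NECESSARY FOR THE LINEAR CONVERGENCE OF EVERY FIRST-ORDER METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider any class of smooth functions that is closed under rigid motions and under adding strongly convex terms in new variables. We show that some deterministic first-order method converges linearly on this class, uniformly in the starting point, if and only if the class satisfies a Polyak-Łojasiewicz (PL) inequality. The same holds for randomized methods that tolerate arbitrarily small oracle errors. For convex functions, matching Nesterov's $\sqrt{L/\mu}$ complexity forces a PL constant of order $\mu$. If the functions have unique minimizers and the class is also closed under averaging functions with the same minimizer, then weak-quasi-strong-convexity is necessary and sufficient.

## 1 INTRODUCTION AND BACKGROUND

Let $f:\mathbb R^n\to\mathbb R$ be bounded below and $L$-smooth, meaning that its gradient is $L$-Lipschitz. We write $f^*$ for its infimum and $X^*$ for its set of minimizers, and we call $f(x)-f^*$ the *gap*. The function satisfies the PL inequality with constant $\nu>0$ if

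$$\|\nabla f(x)\|^2\ge 2\nu\,(f(x)-f^*),\quad\forall x\in\mathbb R^n. \tag{1}$$

We use the following known facts.

**Proposition 1.** *Let $f$ be $L$-smooth and bounded below.*

*(a) (Polyak, 1963) Under (1), a gradient step of size $1/L$ multiplies the gap by at most $1-\nu/L$.*

*(b) (Karimi et al., 2016) Under (1), $X^*$ is nonempty and $f(x)-f^*\ge\frac\nu2\operatorname{dist}(x,X^*)^2$.*

*(c) (Nesterov, 1983; Fercoq & Qu, 2019) If $f$ is convex and $x^*\in X^*$, then $t$ steps of Nesterov's method give*

$$f(x_t)-f^*\le\frac{2L\|x_0-x^*\|^2}{(t+1)^2},\qquad \|x_t-x^*\|\le\|x_0-x^*\|.$$

A second condition is tied to convergence in distance.

**Definition 2** (WQSC). *A function $f$ with nonempty convex $X^*$ is $(a,\lambda)$-weak-quasi-strongly-convex, for $a,\lambda>0$, if*

$$f(x)-f^*\le\frac1a\langle\nabla f(x),x-x_p\rangle-\frac\lambda2\|x-x_p\|^2,\quad\forall x\in\mathbb R^n,$$

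*with $x_p$ the point of $X^*$ nearest to $x$.*

WQSC implies (1) with $\nu=a^2\lambda$. See Bu & Mesbahi (2020), and Proposition 3 of the manuscript *Characterizing linear convergence in optimization*, which we cite as CLC.

CLC proves two converses. If one gradient step contracts the gap from every point, then PL holds. If small gradient steps contract the distance to $X^*$ in proportion to the step size, then WQSC holds. Both proofs read the inequality off a single gradient step. They therefore leave room for momentum, long steps or quasi-Newton updates to converge linearly under some weaker condition, and CLC asks what happens for other algorithms and other rates. We study this question in the black-box model.

**Definition 3** (First-order methods). *An $N$-query algorithm is given a dimension $D$ and a point $z_0\in\mathbb R^D$. For $t=0,\dots,N-1$, it receives $F(z_t)$ and $\nabla F(z_t)$, and chooses $z_{t+1}\in\mathbb R^D$ as an arbitrary function of everything it has seen. It halves the gap on a class $\mathcal C$ if*

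$$F(z_N)-F^*\le\tfrac12\,(F(z_0)-F^*)\quad\text{for all }F\in\mathcal C\text{ and all }z_0.$$

*We say that some first-order method converges linearly on $\mathcal C$ if there are $A>0$ and $\rho\in(0,1)$ such that, for every $N$, some $N$-query algorithm achieves this bound with $A\rho^N$ in place of $\frac12$.*

The algorithm may be tailored to $\mathcal C$, so a converse needs an assumption on the class. For example, on the translates of one strictly convex function of one variable, a single derivative reveals the minimizer. Our assumption is that a problem remains in the class when easy, unrelated variables are added and the coordinates are changed.

**Definition 4** (Extensions and stable classes). *Let $0<\mu<L$. A $\mu$-extension of $f:\mathbb R^n\to\mathbb R$ is a function on some $\mathbb R^D$ of the form*

$$F(z)=f(x)+q(y),\qquad (x,y)=Rz+c,$$

*where $R$ is orthogonal, $c\in\mathbb R^D$, and $q:\mathbb R^{D-n}\to\mathbb R$ is $L$-smooth and $\mu$-strongly convex. The case $D=n$, with no $q$, is allowed. We write $\mathcal E_\mu(f)$ for the set of $\mu$-extensions. A class $\mathcal C$ of lower bounded $L$-smooth functions is $\mu$-stable if $\mathcal E_\mu(f)\subseteq\mathcal C$ for all $f\in\mathcal C$.*

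**Remark:** The condition number $\kappa=L/\mu$ of the added term may be as close to $1$ as we like. Stable classes include those defined by PL, quadratic growth, an error bound or a restricted secant inequality with constant at most $\mu$, and by WQSC with $a\le1$ and $\lambda\le\mu$. Convexity, star-convexity and the absence of non-optimal critical points are also stable. Quasi-convexity is not.

**Contribution:** Our main result is a lower bound for an arbitrary given function at an arbitrary given point. On a suitable extension, the progress of any algorithm is bounded by a multiple of the squared gradient of $f$ at the starting point (Theorem 5). It has the following consequences.

- On a stable class, some first-order method converges linearly if and only if PL holds, and hence if and only if gradient descent converges linearly (Theorem 8).
- On a stable class of convex functions, the complexity $O(\sqrt\kappa)$ is attainable if and only if the PL constant is $\Omega(\mu)$ (Theorem 8).
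- Convergence in distance also forces PL. It forces WQSC for convex functions, and so does linear convergence on classes closed under averaging (Theorems 9 and 10).

The appendix treats algebraic rates and randomized algorithms.

## 2 RELATED WORK

Karimi et al. (2016) compare the conditions used to prove linear convergence of gradient descent and find PL to be the weakest among them. True converses for gradient descent are due to Abbaszadehpeivasti et al. (2023) and CLC for function values, and to Necoara et al. (2019), Alimisis (2024) and CLC for distances. Zhang (2020) and Luke et al. (2020) obtain related results for gradient-type and fixed-point iterations. All of these concern iterations of a prescribed form. We know of no earlier converse that covers arbitrary algorithms.

There was reason to doubt that one exists. Polyak's step size converges linearly on $x^4$. Davis et al. (2024) show that adaptive gradient descent locally reaches accuracy $\varepsilon$ in $O(\log^2(1/\varepsilon))$ steps under fourth-order growth; see also Davis & Drusvyatskiy (2026). Our result shows that such methods cannot have a halving time bounded uniformly over starting points.

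Oracle lower bounds usually exhibit one designed hard function in a class. This is the approach of Nemirovski & Yudin (1983) and Nesterov (2013) for convex problems, and of Yue et al. (2023) and Masiha et al. (2026) for PL-type classes. A converse cannot choose its function, because it has to handle every $f$ that violates PL.

The closest lower bound is Theorem 1.7 of Kelner et al. (2022), for sums of non-interacting strongly convex functions at different scales. It contains a factor logarithmic in the ratio of the scales, and is proved by polynomial approximation. For quadratic $f$, our bound expresses the same phenomenon, the growth of Chebyshev polynomials outside an interval. For general $f$, the iterates are not given by polynomials in a fixed matrix.

Our proof borrows tridiagonal chains from Nesterov (2013), adversarial rotations from Nemirovski & Yudin (1983) and Carmon et al. (2020), and random rotations from Woodworth & Srebro (2016). The new ingredient is to build the strongly convex term $q$ out of rescaled copies of $f$, arranged so that the algorithm cannot tell $f$ from its copies.

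## 3 NECESSITY OF PL FOR EVERY ALGORITHM

Fix $\ell\in[0,L]$ such that $f+\frac\ell2\|\cdot\|^2$ is convex. The value $\ell=L$ is always allowed, and $\ell=0$ means that $f$ is convex. Put

$$s=\sqrt{\frac{\mu+\ell}{L+\ell}},\qquad r=\frac{1+s}{1-s},\qquad K_N=2\Big(1+\frac\ell\mu\Big)r^{2N}.$$

Let $k$ be the smallest positive integer with $r^k\ge2(1+\ell/\mu)$.

**Theorem 5.** *Let $f:\mathbb R^n\to\mathbb R$ be $L$-smooth, $x_0\in\mathbb R^n$, $N\ge1$ and $D\ge(2N+k)n+N$. For every $N$-query algorithm, there are orthogonal coordinates $z=(x,y)$ on $\mathbb R^D$ and a $\mu$-extension $F(z)=f(x_0+x)+q(y)$ such that*

$$\|\nabla F(0)\|^2\le K_N\|\nabla f(x_0)\|^2, \tag{2}$$

*and the output $z_N=(x,y)$ of the algorithm started at $z_0=0$ satisfies*

$$\|x\|^2\le\frac{\mu}{2(\mu+\ell)}\|z_N\|^2, \tag{3}$$

$$F(0)-F(z_N)\le\frac{K_N}{\mu}\|\nabla f(x_0)\|^2. \tag{4}$$

The construction uses $p=2N+k$ weighted copies of $f$. The last is the true one, and a linear coupling turns the others into a strongly convex function. Each query separates at most two more copies from the true one. The remaining copies move together with it, so the algorithm cannot move $x$ without also moving $y$.

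*Proof.* Set

$$b=\sqrt{1-s^2},\qquad\gamma=\sqrt r,\qquad\tau=\sqrt{1-\gamma^{-2}}.$$

Then $(L+\ell)b^2=L-\mu$ and $\gamma+\gamma^{-1}=2/b$.

*Step 1: a basis of $\mathbb R^p$.* Let $P_m$ be the orthogonal projection onto $E_m=\operatorname{span}(e_1,\dots,e_m)$. Starting from $v_1=e_1$, define for $1\le m<p$

$$v_{m+1}=\gamma^{-1}v_m+\tau e_{m+1},\qquad u_m=\tau v_m-\gamma^{-1}e_{m+1},\qquad\sigma_m=\tau\gamma^{p-m}.$$

Put $v=u_p=v_p$ and $\sigma_p=1$. The pair $u_m,v_{m+1}$ is an orthonormal basis of $\operatorname{span}(v_m,e_{m+1})$. By induction, $u_1,\dots,u_{m-1},v_m$ is an orthonormal basis of $E_m$. In particular, $u_1,\dots,u_p$ is an orthonormal basis of $\mathbb R^p$, of the kind known as a weighted Helmert basis.

For $1\le m\le p$, we have

$$P_mu_i=\sigma_i\gamma^{m-p}v_m\quad(i\ge m),\qquad\qquad\sum_{i\ge m}\sigma_iu_i=\gamma^{p-m}v_m. \tag{5}$$

The first identity follows from $P_mv_i=\gamma^{m-i}v_m$. The second follows by backward induction from $v_m=\gamma^{-1}v_{m+1}+\tau u_m$.

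*Step 2: the coupling.* Let $B$ be the $(p-1)\times p$ matrix with rows

$$\gamma^{-1/2}(\gamma\tau e_1-e_2)^\top\quad\text{and}\quad\gamma^{-1/2}(\gamma e_j-e_{j+1})^\top,\quad 2\le j<p.$$

The first coordinate of $v$ is $\gamma^{1-p}$, and its $j$-th coordinate is $\tau\gamma^{j-p}$ for $j\ge2$. Hence $Bv=0$.

The matrix $BB^\top$ is tridiagonal with off-diagonal entries $-1$. Its first diagonal entry is $\gamma$ and the others are $2/b$. Since $\gamma>1$, Gershgorin's theorem puts its eigenvalues in $[2/b-2,\,2/b+2]$. They are positive, so they are also the eigenvalues of $B^\top B$ on $v^\perp$. Therefore the symmetric tridiagonal matrix $J=I-\frac b2B^\top B$ satisfies

$$Jv=v,\qquad\|Jw\|\le b\|w\|\quad\text{for all }w\perp v. \tag{6}$$

*Step 3: the copies.* Let

$$h(x)=\tfrac L2\|x\|^2-f(x_0+x)+f(x_0).$$

Both $h$ and $\frac{L+\ell}2\|\cdot\|^2-h$ are convex. On $\mathbb R^{n\times p}$ with the Frobenius norm, define

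$$H(Y)=\sum_{i=1}^p\sigma_i^2\,h\Big(\frac{Yu_i}{\sigma_i}\Big),\qquad G(Y)=H(YJ).$$

Let $V_m$ be the space of matrices whose columns of index greater than $m$ vanish, so that $V_0=\{0\}$. If $Y\in V_m$ with $m\ge1$, the first identity in (5) gives $Yu_i/\sigma_i=Yv$ for every $i\ge m$. The second identity then gives

$$\nabla H(Y)=\sum_{i<m}\sigma_i\nabla h\Big(\frac{Yu_i}{\sigma_i}\Big)u_i^\top+\gamma^{p-m}\,\nabla h(Yv)\,v_m^\top\ \in V_m.$$

Since $\nabla G(Y)=\nabla H(YJ)J$ and $J$ is tridiagonal,

$$Y\in V_m\ \Longrightarrow\ \nabla G(Y)\in V_{m+2}\qquad(0\le m\le p-2). \tag{7}$$

Taking $Y=0$ and $m=1$ in the formula for $\nabla H$, and using $\|J\|=1$, we also get

$$\|\nabla G(0)\|^2\le r^{p-1}\|\nabla f(x_0)\|^2\le K_N\|\nabla f(x_0)\|^2. \tag{8}$$

The last inequality uses the minimality of $k$.

*Step 4: the extension.* Let $U:\mathbb R^{n\times p}\to\mathbb R^D$ be any linear isometry, with adjoint $U^*$, and put

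$$F(z)=f(x_0)+\tfrac L2\|z\|^2-G(U^*z). \tag{9}$$

Every $z$ has an orthogonal decomposition $z=U(xv^\top)+y$, where $x=(U^*z)v\in\mathbb R^n$ and $y$ lies in $W=\{y:(U^*y)v=0\}$. By (6), $(U^*z)Ju_p=x$, and $(U^*z)Ju_i=(U^*y)Ju_i$ for $i<p$. Hence $F(z)=f(x_0+x)+q(y)$, with

$$q(y)=\tfrac L2\|y\|^2-S(y),\qquad S(y)=\sum_{i<p}\sigma_i^2\,h\Big(\frac{(U^*y)Ju_i}{\sigma_i}\Big).$$

The functions $S$ and $\frac{L+\ell}2\sum_{i<p}\|(U^*y)Ju_i\|^2-S$ are convex. For $y\in W$, the rows of $U^*y$ are orthogonal to $v$, so (6) gives

$$(L+\ell)\sum_{i<p}\|(U^*y)Ju_i\|^2\le(L+\ell)b^2\|y\|^2=(L-\mu)\|y\|^2.$$

A nonnegative quadratic form is convex, so $\frac{L-\mu}2\|y\|^2-S$ is convex on $W$. Thus $q$ is $\mu$-strongly convex and $L$-smooth on $W$, and $F\in\mathcal E_\mu(f)$. Inequality (2) follows from (8).

*Step 5: the choice of $U$.* Write $UY=\sum_jU_jYe_j$, where the blocks $U_j\in\mathbb R^{D\times n}$ together have orthonormal columns. We choose the blocks while the algorithm runs.

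When the algorithm queries $z_t$, choose $U_{2t+1}$ and $U_{2t+2}$ orthogonal to $z_0,\dots,z_t$ and to all earlier blocks. Put

$$Y_t=(U_1^\top z_t,\dots,U_{2t}^\top z_t,0,\dots,0)\in V_{2t},$$

and answer with the value and gradient

$$f(x_0)+\tfrac L2\|z_t\|^2-G(Y_t),\qquad Lz_t-U\nabla G(Y_t). \tag{10}$$

By (7), these involve only blocks already chosen. Once the algorithm returns $z_N$, choose the remaining blocks orthogonal to $z_0,\dots,z_N$ and to the earlier blocks. All choices are possible because $z_0=0$ and $D\ge pn+N$.

For the resulting $U$, we have $U^*z_t=Y_t$ for every $t\le N$. The answers (10) are therefore the true values and gradients of (9).

*Step 6: the output.* Since $U^*z_N\in V_{2N}$, identity (5) gives $x=\gamma^{-k}(U^*z_N)v_{2N}$. So $\|x\|^2\le r^{-k}\|z_N\|^2$, which implies (3). The curvature bounds on $f$ and $q$ give

$$F(z_N)\ge F(0)-\|\nabla F(0)\|\,\|z_N\|+\frac\mu2\|z_N\|^2-\frac{\mu+\ell}2\|x\|^2. \tag{11}$$

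By (3), the last two terms add up to at least $\frac\mu4\|z_N\|^2$. Minimizing over $\|z_N\|$ gives $F(z_N)\ge F(0)-\|\nabla F(0)\|^2/\mu$, and (4) follows from (2). $\square$

**Corollary 6.** *Let $f$ be $L$-smooth and bounded below. If some $N$-query algorithm halves the gap on $\mathcal E_\mu(f)$, then $f$ satisfies PL with*

$$\nu=\frac{\mu}{4K_N}.$$

*If moreover $f$ is convex, $\kappa\ge4$ and $N\le C\sqrt\kappa$, then $f$ satisfies PL with constant $e^{-6C}\mu/8$.*

*Proof.* Fix $x_0$ and take $F$ from Theorem 5. Then

$$\tfrac12(f(x_0)-f^*)\le\tfrac12(F(0)-F^*)\le F(0)-F(z_N)\le\frac{K_N}\mu\|\nabla f(x_0)\|^2.$$

For convex $f$, take $\ell=0$. Then $s=\kappa^{-1/2}\le\frac12$ and $\log r\le2s/(1-s^2)\le3s$, so $K_N\le2e^{6C}$. $\square$

**Remark:** The dimension in Theorem 5 grows only linearly with $N$, which gives a dichotomy. If $f$ is PL, gradient descent halves the gap on its extensions in a number of steps independent of $D$. If $f$ is not PL, every algorithm needs more than $(D-kn)/(2n+1)$ queries in dimension $D$.

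The constant in Corollary 6 decays exponentially in $N$. The next result shows that this decay is real, and that its exponent is correct up to an absolute factor for every $\ell$. We use the fact that a method with coefficients fixed in advance commutes with rigid motions and acts separately on the two blocks of $f(x)+q(y)$.

**Proposition 7.** *There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge4$, $0\le\ell\le L$ and $N\ge C\kappa$. Then there is a lower bounded $L$-smooth $f:\mathbb R\to\mathbb R$, with $f+\frac\ell2x^2$ convex, such that some $N$-query algorithm halves the gap on $\mathcal E_\mu(f)$, while the best PL constant of $f$ is at most $Lr^{-cN}$.*

*Proof.* Here $s^2\le5/8$, so $\log r\le6s$. It suffices to obtain the bound $Le^{-c'sN}$ for an absolute $c'>0$. Below, $c_1$ is a small absolute constant and $C$ is large compared with $1/c_1$.

*Case $\ell\le\mu$.* Here $s\le\sqrt{2/\kappa}$. Take $f(x)=\varepsilon x^2/2$ with $\varepsilon=Le^{-c_1N/\sqrt\kappa}\le\mu$. Its best PL constant is $\varepsilon$.

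As in Kelner et al. (2022), we follow a long step by short ones. A gradient step of size $1/\varepsilon$ sends $x$ to $0$ and multiplies the gap of $q$ by at most $\kappa(L/\varepsilon)^2\le(L/\varepsilon)^3$. Each subsequent run of $\lceil\sqrt{8\kappa}\rceil$ steps of Nesterov's method keeps $x=0$ and halves the gap of $q$. In total, $O(\sqrt\kappa\log(L/\varepsilon))$ queries suffice, which is at most $N$ for small $c_1$.

*Case $\ell>\mu$.* Here $s\le\sqrt{2\ell/L}$. Let $\varepsilon=e^{-c_1N\sqrt{\ell/L}}\le\frac14$, and define

$$f(0)=0,\qquad f'(x)=\ell\min\{x,\ |x-1|+\varepsilon\}.$$

This function is $\ell$-smooth. Since $f'(1)=\ell\varepsilon$ and $f(1)\ge\ell/8$, its best PL constant is at most $4\ell\varepsilon^2\le L\varepsilon$.

A *round* starting at $z$ runs $\lceil\sqrt{32L/\ell}\rceil$ steps of Nesterov's method on the convex $4L$-smooth function $F+\frac{3\ell}2\|\cdot-z\|^2$. By Proposition 1(c), the final regularized gap in each block is at most $\ell/4$ times the squared initial distance to that block's regularized minimizer.

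In the $q$-block, the regularized function is $3\ell$-strongly convex, so its gap is at least halved. Its initial gap is at least $t\,(q(y)-q^*)$ with $t=\mu/(\mu+3\ell)$, as one sees by evaluating it at $y+t(y^*-y)$. Hence a round multiplies the gap of $q$ by at most $1-\mu/(8\ell)$.

In the $f$-block, the regularized curvature lies in $[2\ell,4\ell]$, so the distance to the regularized minimizer is at least halved. A round therefore acts as

$$x\mapsto x-\theta f'(x)/\ell\quad\text{for some }\theta\in[\tfrac18,\tfrac34].$$

Such a step never increases $f$ and never changes the sign of $x$. Outside $[\frac12,\frac32]$ we have $f'^2\ge\frac29\ell f$, so the step reduces $f$ by an absolute factor. Inside this interval, $x$ decreases by at least $(|x-1|+\varepsilon)/16$, so only $O(\log(1/\varepsilon))$ rounds start there.

Thus $O(\ell/\mu+\log(1/\varepsilon))$ rounds halve both gaps. They use $O(\kappa+c_1N)$ queries, which is at most $N$ by the choice of $c_1$ and $C$. $\square$

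We can now state the characterization.

**Theorem 8.** *For a $\mu$-stable class $\mathcal C$, the following are equivalent.*

1. *Some first-order method converges linearly on $\mathcal C$.*
2. *For some $N$, an $N$-query algorithm halves the gap on $\mathcal C$.*
3. *All members of $\mathcal C$ satisfy PL with a common constant.*
4. *Gradient descent with step size $1/L$ converges linearly on $\mathcal C$.*

*Suppose in addition that the members of $\mathcal C$ are convex and $\kappa\ge4$. If the gap can be halved with at most $C\sqrt\kappa$ queries, then PL holds with constant $e^{-6C}\mu/8$. Conversely, if PL holds with constant $c\mu$, the gap can be halved with $\lceil\sqrt{8\kappa/c}\rceil$ queries.*

*Proof.* Statement 1 implies 2 by taking $A\rho^N\le\frac12$. Statement 2 implies 3 by Corollary 6 with $\ell=L$. Statement 3 implies 4 by Proposition 1(a), and 4 implies 1. The last two assertions follow from Corollary 6 and Proposition 1(b,c). $\square$

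In particular, among stable classes of convex functions, PL is the most general relaxation of $\mu$-strong convexity that retains the accelerated complexity, up to a constant factor in $\mu$.

## 4 NECESSITY OF WQSC FOR EVERY ALGORITHM

We first replace the gap by the distance to the minimizers.

**Theorem 9.** *Let $f$ be $L$-smooth with $X^*\ne\emptyset$. Suppose that an $N$-query algorithm achieves*

$$\operatorname{dist}(z_N,\arg\min F)\le\tfrac12\operatorname{dist}(z_0,\arg\min F)$$

*for all $F\in\mathcal E_\mu(f)$ and all $z_0$. Put $\theta=\mu/(6\sqrt{K_N})$. Then*

$$\|\nabla f(x)\|\ge\theta\operatorname{dist}(x,X^*),\quad\forall x\in\mathbb R^n,$$

*and $f$ satisfies PL with constant $\theta^2/L$. If $f$ is convex, it is $(\frac12,\frac\theta2)$-WQSC.*

*Proof.* Fix $x_0$, let $d=\operatorname{dist}(x_0,X^*)$, and take $F$ and $z_N=(x,y)$ from Theorem 5. By strong convexity and (2), the minimizer $y^*$ of $q$ satisfies

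$$\|y^*\|\le\frac{\|\nabla q(0)\|}{\mu}\le\frac{\sqrt{K_N}}\mu\|\nabla f(x_0)\|.$$

Inequality (3) gives $\|x\|\le\|y\|$. Hence

$$\begin{aligned}d&\le\operatorname{dist}(x_0+x,X^*)+\|y-y^*\|+\|y^*\|\\&\le\sqrt2\operatorname{dist}(z_N,\arg\min F)+\|y^*\|\le\frac{d+\|y^*\|}{\sqrt2}+\|y^*\|.\end{aligned}$$

So $d\le(3+2\sqrt2)\|y^*\|\le6\|y^*\|$, which proves the first claim. PL follows from $f(x_0)-f^*\le Ld^2/2$.

If $f$ is convex, then

$$f(x)-f^*\le\langle\nabla f(x),x-x_p\rangle\le\|\nabla f(x)\|^2/\theta,$$

so PL holds with constant $\theta/2$. Proposition 1(b) now gives

$$2\langle\nabla f(x),x-x_p\rangle\ge2(f(x)-f^*)\ge f(x)-f^*+\tfrac\theta4\|x-x_p\|^2.\qquad\square$$

**Remark:** Under PL, Proposition 1(a,b) shows that $N$ gradient steps multiply the squared distance to the minimizers by at most $(L/\nu)(1-\nu/L)^N$. So once several steps are allowed, linear convergence in value and in distance are equivalent on stable classes of functions that attain their minimum.

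Without convexity, WQSC is distinguished by a closure property. Call a class *closed under averaging* if it contains $(f_1+f_2)/2$ whenever it contains $f_1$ and $f_2$ on the same space with the same minimizer. This is natural for a condition on losses that should survive the merging of two data sets fitted by the same parameters. The $L$-smooth $(a,\lambda)$-WQSC functions with a unique minimizer form such a class, because their defining inequality is preserved by averaging.

**Theorem 10.** *Let $\mathcal C$ be a $\mu$-stable class that is closed under averaging and whose members each have a unique minimizer. Some first-order method converges linearly on $\mathcal C$ if and only if all members of $\mathcal C$ are WQSC with common parameters.*

*Proof.* WQSC implies PL, which gives sufficiency. For necessity, Theorem 8 provides a PL constant $\nu$ for the whole class.

Let $f\in\mathcal C$, translated so that its minimizer is $0$. Fix a unit vector $u$, and put $R=2uu^\top-I$ and $\varphi(t)=f(tu)-f^*$. The function $\bar f=(f+f\circ R)/2$ belongs to $\mathcal C$ and satisfies

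$$\bar f(tu)-\bar f^*=\varphi(t),\qquad\nabla\bar f(tu)=\tfrac12(I+R)\nabla f(tu)=\varphi'(t)\,u.$$

PL for $\bar f$ gives $\varphi'^2\ge2\nu\varphi>0$ on $(0,\infty)$. Thus $\varphi'$ has constant sign there, and the sign is positive because $\varphi(t)>\varphi(0)$.

Integrating $\varphi'\ge\sqrt{2\nu\varphi}$ gives $\varphi\ge\nu t^2/2$, while smoothness gives $\varphi\le Lt^2/2$. Therefore

$$t\varphi'(t)\ge\nu t^2\qquad\text{and}\qquad t\varphi'(t)\ge2\sqrt{\nu/L}\,\varphi(t).$$

The average of these inequalities is WQSC at $x=tu$, with $a=\sqrt{\nu/L}$ and $\lambda=\sqrt{\nu L}$. $\square$

## 5 CONCLUSION

On stable classes, the choice of algorithm affects the rate of linear convergence, but not the set of classes on which linear convergence is possible. Three questions remain open.

- Our guarantees are uniform in the starting point. Which classes allow linear convergence after a delay that may depend on the start?
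- Theorem 12 below covers randomized algorithms that tolerate some error $\delta>0$, however small. Does it hold for $\delta=0$?
- Without convexity, Proposition 7 shows that a class can be solved quickly while its PL constant is exponentially small. Which geometric quantity determines the optimal number of queries there?

## A A COROLLARY ABOUT ALGEBRAIC RATES

Theorem 5 is pointwise, so $\mu$ may depend on the initial gap. This gives a characterization of algebraic rates as well.

Fix $\alpha\in(0,1)$ and $m\in(0,L/4]$. Call a $\mu$-extension $f(x)+q(y)$ with starting point $(x_0,y_0)$ *admissible* if

$$f(x_0)-f^*\le1,\qquad\Delta_q:=q(y_0)-q^*\le1,\qquad\mu\ge m\Delta_q^\alpha.$$

The added term then satisfies $\|\nabla q\|^2\ge2m(q-q^*)^{1+\alpha}$ below its initial level.

**Corollary 11.** *Let $f$ be convex and $L$-smooth with $X^*\neq\emptyset$. The following are equivalent.*

1. *There is $C>0$ such that, for every $N\ge1$, some $N$-query algorithm achieves $F(z_N)-F^*\le CN^{-2/\alpha}$ on all admissible problems.*
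2. *There is $m'>0$ such that $\|\nabla f(x)\|^2\ge2m'(f(x)-f^*)^{1+\alpha}$ whenever $f(x)-f^*\le1$.*

*Proof.* Assume 1, and let $\Delta=f(x_0)-f^*\in(0,1]$. Apply Theorem 5 with

$$\ell=0,\qquad\mu=m\Delta^\alpha,\qquad N=\lceil(2C/\Delta)^{\alpha/2}\rceil.$$

Since $N\sqrt{\mu/L}\le(2C)^{\alpha/2}+1$, the estimate in the proof of Corollary 6 gives $K_N\le K$, with $K$ depending only on $C$ and $\alpha$.

If $\Delta_q>\Delta$, then (2) and strong convexity give

$$K\|\nabla f(x_0)\|^2\ge\|\nabla q(0)\|^2\ge2\mu\Delta.$$

If $\Delta_q\le\Delta$, the problem is admissible. Then $F(z_N)-F^*\le\Delta/2$, and (4) gives $K\|\nabla f(x_0)\|^2\ge\mu\Delta/2$. In both cases, statement 2 holds with $m'=m/(4K)$.

Now assume 2. We use the restart argument of Nemirovski & Nesterov (1985). By Bolte et al. (2017), statement 2 implies

$$\operatorname{dist}(x,X^*)^2\le M(f(x)-f^*)^{1-\alpha}\quad\text{whenever }f(x)-f^*\le1,$$

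for some constant $M$. By Proposition 1(c), no run of Nesterov's method increases the distance of the $y$-block to $y^*$. So at every restart, writing $\delta=q(y)-q^*$,

$$\|y-y^*\|^2\le\frac2\mu\min\{\delta,\Delta_q\}\le\frac2m\,\delta^{1-\alpha}.$$

If both gaps are at most $2^{-j}$, Proposition 1(c) therefore makes both at most $2^{-j-1}$ after $O(2^{\alpha j/2})$ steps. Summing over $j$ and returning the end of the last completed run proves 1. $\square$

## B AN EXTENSION TO RANDOMIZED ALGORITHMS

Call an oracle *$\delta$-accurate* if, at a query $z$, its error is at most $\delta\|z-z_0\|$ in the gradient and at most $\delta(\|z-z_0\|+\|z-z_0\|^2)$ in the value. A randomized $N$-query algorithm is an $N$-query algorithm that depends measurably on the answers and on a random seed.

**Theorem 12.** *Let $f$ be $L$-smooth and bounded below, and let $\delta>0$. Suppose that a randomized $N$-query algorithm halves the gap with probability at least $\frac12$, for every $F\in\mathcal E_\mu(f)$, every starting point and every $\delta$-accurate oracle. Then $f$ satisfies PL with constant $\mu/(4K_N)$.*

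The constant does not depend on $\delta$. By Markov's inequality, the hypothesis holds for any method that converges linearly in expectation with such oracles.

*Proof.* Fix $x_0$ and a small $\eta>0$. Define $F$ by (9), with $U$ a uniformly random isometry independent of the seed, and start at $z_0=0$.

Consider the run in which every query is answered by (10). By (7) and induction, $z_t$ depends only on the seed and on $U_1,\dots,U_{2t}$. Conditionally on these, each remaining column of $U$ is uniform on the unit sphere of a subspace of dimension at least $D-pn$. So the conditional expectation of $\|U^*z_t-Y_t\|^2$ is at most $pn\|z_t\|^2/(D-pn)$. By Markov's inequality and a union bound, for large $D$ the event

$$\|U^*z_t-Y_t\|\le\eta\|z_t\|\quad\text{for all }t\le N \tag{12}$$

has probability greater than $\frac12$.

The function $G$ is $2L$-smooth. On the event (12), the answers (10) therefore have gradient error at most $2L\eta\|z_t\|$ and value error at most

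$$\eta\|z_t\|\big(\|\nabla G(0)\|+2L\|z_t\|\big).$$

As $G$ does not depend on $D$, these answers are $\delta$-accurate when $\eta$ is small enough.

Define an oracle that gives the answer (10) whenever it is $\delta$-accurate, and the exact answer otherwise. On the event (12), it produces the run above. The algorithm succeeds against this oracle with probability at least $\frac12$, so some outcome satisfies (12) and halves the gap.

For this outcome, Step 6 of the proof of Theorem 5 gives $\|x\|\le(\gamma^{-k}+\eta)\|z_N\|$. Substituting in (11) and using (2), we obtain for small $\eta$

$$\tfrac12(f(x_0)-f^*)\le F(0)-F(z_N)\le\frac{K_N\|\nabla f(x_0)\|^2}{2\big(\mu-(\mu+\ell)(\gamma^{-k}+\eta)^2\big)}.$$

The two outer expressions do not depend on $D$ or on the outcome. Letting $\eta\to0$ and using $(\mu+\ell)\gamma^{-2k}\le\mu/2$ proves the claim. $\square$
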